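\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathsf{Reg}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Hardness Proof for Tracking a Small Set of Experts\\
in Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online exp-concave optimization in dimension $d$, an inefficient learner
achieves regret $\widetilde O(d+k)$ against comparators that alternate $k$
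times between two points. \citet{assos2026tracking} proved that, under the
hypergraphic planted-clique conjecture, efficient learners must pay
$(k\sqrt d)^{1-o(1)}$.

We give a short, self-contained proof of their theorem in full. The vertices of
the hypergraph serve as the coordinates, each hyperedge indicator is encoded as
the majority of a batch of random signs, and the comparator alternates between
the origin and the normalized indicator of the clique. The analysis consists of
one expectation and two uses of Markov's inequality. It also shows that for
$k=\Theta(d^\theta)$ the conjecture is needed at only one hyperedge order,
which may be any $r\ge2\theta+1$.
\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a learner repeatedly commits to a point
$x_t$ of a convex set in $\R^d$ and then pays $f_t(x_t)$ for a convex loss
$f_t$. When the environment revisits a few states, a natural benchmark is the
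best sequence of decisions that takes at most $m$ values and changes at most
$k$ times. This is the continuous version of the long-term-memory problem of
\citet{bousquet2002tracking}.

\citet{assos2026tracking} studied this benchmark for Lipschitz exp-concave
losses on a bounded domain. They observed that regret $\widetilde O(md+k)$ is
attainable in exponential time and $\widetilde O(dk)$ in polynomial time.
Their main theorem is that a gap is unavoidable: if hypergraphic planted clique
(HPC) is hard, then polynomial-time learners suffer regret
$(k\sqrt d)^{1-o(1)}$ already for $m=2$.

Their reduction divides the positions of a hyperedge into three groups, which
index time blocks, coordinates, and repeated observations. The sizes of these
groups and of a vertex partition are tuned to the desired relation between $k$
and $d$. Three concentration arguments then control how the clique meets the
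partition, how much the comparator gains, and how much the learner gains. This
suggests the question:
\begin{center}
\itshape
Is there a direct reduction that needs neither the tuning nor the concentration?
\end{center}

\subsection{Overview of Our Results}

We give such a reduction. The lower bound is due to
\citet{assos2026tracking}, and our contribution is its proof.

\paragraph{Computational lower bound.}
Theorem~\ref{thm:main} excludes polynomial-time expected regret
$\widetilde O(k^ad^b)$ along $k=\Theta(d^\theta)$ for all rational $\theta>0$
and all $a,b\ge0$ with $\theta a+b<\theta+1/2$. The exponents, losses, domain,
and class of learners are exactly those of
\citet[Theorem~5.2]{assos2026tracking}.

\paragraph{Hyperedge order.}
The theorem assumes hardness at a single order $r\ge2\theta+1$, so it applies
under the original hypothesis of hardness at all orders $r\ge4$. The case
$\theta=1$, $r=4$ is the separate four-uniform result of
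\citet[Theorem~5.3]{assos2026tracking}, and $r=3$ gives the same conclusion.

\medskip
Table~\ref{tab:comparison} compares the two proofs.

\begin{table}[htb]
\centering
\caption{The two reductions for $k=\Theta(d^\theta)$, from a hypergraph with $N$
vertices and clique size $q$. In the middle column, $\theta=p/(2s)$ and
$h=\lceil s/2\rceil+1$.}
\label{tab:comparison}
\smallskip
\small
\begin{tabular}{@{}lll@{}}
\toprule
& \citet{assos2026tracking} & This paper\\
\midrule
Hyperedge order & $r=p+s+h$ & any $r\ge2\theta+1$\\
Vertex partition & $r$ parts, of sizes $q^2$ and $\Theta(N)$ & none\\
Coordinates & $s$-tuples of vertices & vertices\\
Position of the clique & Chernoff bound without replacement & arbitrary\\
Comparator's advantage & expectation and Hoeffding's inequality & expectation\\
Planted gain of the learner & average of runs, Hoeffding's inequality
  & best run, Markov's inequality\\
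Null gain of the learner & Markov's inequality for $e^G$ & the same\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Overview of the Hardness Reduction}

We keep three ingredients of \citet{assos2026tracking}: the losses
$\frac18(x_\ell-y)^2$ with labels $y=\pm1$, a comparator that leaves the origin
only on blocks selected by the clique, and the use of the learner's gain $G$
over the origin as a test statistic.

Take a hypergraph on $d$ vertices with a clique $C$ of size $q$ slightly below
$\sqrt d$. A block fixes $r-1$ vertices and lets the last vertex $\ell$ vary.
The corresponding hyperedge indicator determines the labels for coordinate
$\ell$. We want the unit vector $\mathbf 1_C/\sqrt q$ to gain a constant from
each hyperedge inside $C$. It would then gain about $q$ on a clique block, and
a comparator visiting $k/2$ such blocks would gain about $kq\approx k\sqrt d$.

Showing each indicator once earns only about $1/\sqrt q$ per hyperedge. Showing
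it many times lets the learner profit even when there is no clique. Instead, we
draw $q$ fair signs and, if necessary, negate all of them so that their
majority agrees with the indicator. If the indicator is a fair coin, the
resulting signs are exactly uniform. If the hyperedge is present, their sum is
of order $\sqrt q$ on average, which gives the constant gain that we want.

The comparator's advantage now depends only on the clique and on the
reduction's own coins. We can redraw these coins, so it suffices to know the
advantage in expectation.

\section{Related Work}

\paragraph{Tracking and long-term memory.}
\citet{herbster1998tracking} studied regret against switching sequences of
experts, and \citet{bousquet2002tracking} showed how to benefit when the
sequence stays in a small pool. The efficient $\widetilde O(dk)$ bound in OCO
combines Online Newton Step~\citep{hazan2007logarithmic} with the
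adaptive-regret method of \citet{hazan2009changing}. The closest work to ours
is \citet{assos2026tracking}. Besides the three ingredients above, we owe to
them the inequality $\E[e^G]\le1$ for fair labels (their Lemma~5.5), which we
reprove directly from exp-concavity.

\paragraph{Planted clique and regret lower bounds.}
\citet{awasthi2015label} derived regret lower bounds for online local learning
from planted clique. Their test also runs the learner repeatedly on an instance
built from the graph and thresholds its payoff. For the hypergraphic
conjecture and the evidence behind it, see \citet{zhang2018tensor} and
\citet{luo2020hpc}.

\paragraph{Splitting one observation into many.}
Turning one strong observation into several weak ones is a standard step in
average-case reductions, known as
cloning~\citep{brennan2018reducibility,brennan2019universality}. For example,
\citet{brennan2021statistical} convert one sample of $\mathcal N(\mu,1)$ into
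$q$ independent samples of $\mathcal N(\mu/\sqrt q,1)$. In query complexity,
\citet{bendavid2020composition} simulate weakly biased bits by sampling a piece
of a random walk and letting one oracle bit choose its orientation. Our
encoding is a fixed-length variant of these ideas. It can be so simple because,
on the clique, we use only the sum of the signs and do not need them to be
independent.

\section{Preliminaries}

\paragraph{Notation.}
Let $[d]=\{1,\ldots,d\}$, let $B_2^d$ be the closed Euclidean unit ball of
$\R^d$, and let $\mathbf 1_C\in\R^d$ be the indicator vector of
$C\subseteq[d]$. We set $\sgn(z)=1$ for $z\ge0$ and $\sgn(z)=-1$ for $z<0$.
A fair sign is a uniform element of $\{-1,1\}$. Factors polylogarithmic in
$d$, $k$, and $T$ are hidden by $\widetilde O$.

\paragraph{Online learning protocol.}
The decision set is $B_2^d$. For $t=1,\ldots,T$, the learner $\mathcal A$
computes $x_t\in B_2^d$ from $f_1,\ldots,f_{t-1}$ and its own coins, and then
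sees $f_t$. A loss $f$ is \emph{$1$-exp-concave} when $e^{-f}$ is concave.

\begin{definition}[Tracking regret]
Let $\mathcal U_{m,k}$ be the set of paths $u_{1:T}$ in $B_2^d$ that take at
most $m$ values and have $u_t\ne u_{t-1}$ for at most $k$ indices $t$. Define
\[
\Reg_T(\mathcal A;m,k)
=\sum_{t=1}^Tf_t(x_t)-\min_{u_{1:T}\in\mathcal U_{m,k}}\sum_{t=1}^Tf_t(u_t).
\]
\end{definition}

A regret guarantee bounds the expectation of this quantity over the learner's
coins, for every fixed loss sequence. The learner may be told $T,m,k,d$, and
polynomial time means polynomial in these four parameters.

\section{Computational Hardness for Exp-Concave Losses}
\label{sec:hardness}

In the null model $\mathsf H_0^{(r)}(N)$, the $r$-subsets of $[N]$ are
hyperedges independently with probability $1/2$. The planted model
$\mathsf H_1^{(r)}(N,q)$ also adds all $r$-subsets of a uniformly random set of
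$q$ vertices. We use the conjecture in the same form as
\citet{assos2026tracking}.

\begin{conjecture}[$r$-HPC; \citealp{luo2020hpc}]
\label{conj:hpc}
Let $r\ge2$ be fixed. For every fixed $\beta\in(0,1/2)$, no randomized
polynomial-time test distinguishes $\mathsf H_0^{(r)}(N)$ from
$\mathsf H_1^{(r)}(N,\lfloor N^\beta\rfloor)$ with both error probabilities
tending to zero as $N\to\infty$.
\end{conjecture}

\begin{theorem}[Computational lower bound]
\label{thm:main}
Fix a rational $\theta>0$ and $a,b\ge0$ with
\[
\theta a+b<\theta+\frac12,
\]
and assume Conjecture~\ref{conj:hpc} for some integer $r\ge2\theta+1$. Then the
guarantee
\[
\E[\Reg_T(\mathcal A;2,k)]=\widetilde O(k^ad^b)
\]
cannot hold for a randomized polynomial-time learner $\mathcal A$ on all
instances with $k=\Theta(d^\theta)$. This remains true if
$T=\operatorname{poly}(d)$ and the losses are bounded $1$-exp-concave rank-one
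quadratics on $B_2^d$.

Consequently, if the conjecture holds for every $r\ge4$, then no such guarantee
with $a<1$ or $b<1/2$ holds for all $(k,d)$.
\end{theorem}

We define the reduction, prove one lemma for each model, and then build the
test. The dimension is the number of vertices: $d=N$.

\paragraph{Reduction construction.}
The input is an $r$-uniform hypergraph $H$ on $[d]$ and an integer $q\in[d]$.
Go through the $r$-subsets $I\subseteq[d]$, written as increasing tuples, in
lexicographic order. For each $I$, do the following.
\begin{enumerate}
\item Set $Y_I=1$ if $I$ is a hyperedge of $H$, and $Y_I=-1$ otherwise.
\item Draw fresh independent fair signs $\sigma_{I,1},\ldots,\sigma_{I,q}$, and
let $S_I$ be their sum.
\item Append a \emph{batch} of $q$ rounds. Its $j$th loss is
\[
f_{I,j}(x)=\frac18\bigl(x_{\max I}-y_{I,j}\bigr)^2,
\qquad\text{where}\quad
y_{I,j}=Y_I\sgn(S_I)\,\sigma_{I,j}.
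\]
\end{enumerate}
The horizon is $T=q\binom dr$, and the labels in the batch of $I$ sum to
$Y_I|S_I|$. The sets $I$ whose $r-1$ smallest elements form a given set $P$
occur consecutively, and we call the union of their batches the \emph{block} of
$P$. The whole sequence is generated before the learner runs, and the learner
sees only the losses.

Write the loss of round $t$ as $f_t(x)=\frac18(x_{\ell_t}-y_t)^2$. This is a
rank-one quadratic with values in $[0,1/2]$ on $B_2^d$. It is $1$-exp-concave,
because
\begin{equation}
\label{eq:phi}
e^{-f_t(x)}=\varphi(y_tx_{\ell_t}),
\qquad\text{where}\quad\varphi(z)=e^{-(z-1)^2/8},
\end{equation}
and $\varphi''(z)=\frac1{16}\bigl((z-1)^2-4\bigr)\varphi(z)\le0$ on $[-1,1]$.

\paragraph{Comparator and gain.}
Suppose $H$ has a clique $C$ of size $q$. Given a switching budget $k$, let
\[
n=\min\left\{\lfloor k/2\rfloor,\ \binom{\lfloor q/2\rfloor}{r-1}\right\}.
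\]
Fix $n$ distinct $(r-1)$-subsets of the $\lfloor q/2\rfloor$ smallest vertices
of $C$, and call their blocks \emph{active}. The comparator $u_t$ is the unit
vector $\mathbf 1_C/\sqrt q$ on active blocks and $0$ elsewhere. It switches at
most $2n\le k$ times, so $u_{1:T}\in\mathcal U_{2,k}$. Its advantage over the
origin, and the learner's gain, are
\[
\Delta=\sum_{t=1}^T\bigl(f_t(0)-f_t(u_t)\bigr),
\qquad
G=\sum_{t=1}^T\bigl(f_t(0)-f_t(x_t)\bigr).
\]
The gain $G$ is defined for every $H$ and can be computed from a run of the
learner. The comparator appears only in the analysis.

The first lemma holds for every hypergraph with a clique, wherever the clique
lies.

\begin{lemma}
\label{lem:signal}
For every fixed $H$ with a clique $C$ of size $q$, we have
$\E[\Delta]\ge nq/120$.
\end{lemma}

\begin{proof}
We first recall the classical fourth-moment proof of Khintchine's inequality.
A sum $S$ of $q$ independent fair signs has $\E S^2=q$ and
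$\E S^4=3q^2-2q\le3q^2$. H\"older's inequality
$\E S^2\le(\E|S|)^{2/3}(\E S^4)^{1/3}$ therefore gives $\E|S|\ge\sqrt{q/3}$.

Inactive blocks contribute nothing to $\Delta$. In the active block of $P$,
consider the batch of $I=P\cup\{\ell\}$, where $\ell>\max P$. If
$\ell\notin C$, the comparator vanishes in coordinate $\ell$, and the batch
contributes nothing. If $\ell\in C$, then $I\subseteq C$, so $Y_I=1$ and the
labels sum to $|S_I|$. The batch then contributes
\[
\frac18\sum_{j=1}^q\left(1-\Bigl(\frac1{\sqrt q}-y_{I,j}\Bigr)^2\right)
=\frac18\left(\frac{2|S_I|}{\sqrt q}-1\right),
\]
which has expectation at least $\frac18\bigl(\frac2{\sqrt3}-1\bigr)>\frac1{60}$.
Each of the $n$ active blocks contains at least $q/2$ such batches, because the
$\lceil q/2\rceil$ largest vertices of $C$ all exceed $\max P$.
\end{proof}

The second lemma shows that the encoding gives the learner no help under the
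null model.

\begin{lemma}
\label{lem:null}
If $H\sim\mathsf H_0^{(r)}(d)$, then every learner satisfies
$\Pr(G\ge q)\le e^{-q}$. The probability is over $H$, the signs $\sigma$, and
the learner's coins.
\end{lemma}

\begin{proof}
Given $\sigma$, the multipliers $Y_I\sgn(S_I)$ are independent fair signs, so
they are jointly independent of $\sigma$. Given the multipliers, the labels are
therefore the independent fair signs $\sigma_{I,j}$ with a fixed subset negated.
Hence $y_1,\ldots,y_T$ are independent fair signs.

Condition on the learner's coins and on $y_1,\ldots,y_{t-1}$. Since the
sequence $\ell_1,\ldots,\ell_T$ is deterministic, this fixes the gain of all
earlier rounds and the prediction $z=(x_t)_{\ell_t}\in[-1,1]$, while $y_t$
remains fair. By~\eqref{eq:phi} and the concavity of $\varphi$, the conditional
expectation of $e^{f_t(0)-f_t(x_t)}$ is
\[
\frac{\varphi(z)+\varphi(-z)}{2\varphi(0)}\le1.
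\]
Applying this for $t=T,\ldots,1$ gives $\E[e^G]\le1$, and Markov's inequality
finishes the proof.
\end{proof}

It remains to turn a low-regret learner into a test.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $\mathcal A$ has the stated guarantee. Since $\theta a+b<\theta+1/2$,
we can fix $\beta\in(0,1/2)$ with
\begin{equation}
\label{eq:beta}
\theta a+b<\beta(2\theta+1).
\end{equation}
Let $q=\lfloor d^\beta\rfloor$ and $k=\lceil d^\theta\rceil$; any other
efficiently computable $k=\Theta(d^\theta)$ works equally well. For large $d$
we have $k<T\le d^{r+1}$.

Given $H$, the test performs $T$ trials. Each trial builds the loss sequence
with fresh signs and runs $\mathcal A$ on it with fresh coins. The test answers
\textsf{planted} if some trial has $G\ge q$, and \textsf{null} otherwise. It
runs in polynomial time.

Under the null model, Lemma~\ref{lem:null} and a union bound over the trials
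show that the test errs with probability at most $Te^{-q}\to0$.

Now fix any $H$ with a clique of size $q$. We have $k=\Omega(q^{2\theta})$
because $q\le\sqrt d$, and we assumed $r-1\ge2\theta$, so
$n=\Omega(q^{2\theta})$. Lemma~\ref{lem:signal} gives
$\E[\Delta]=\Omega(q^{2\theta+1})$. For every outcome of the signs, the expected
regret is at most $\widetilde O(d^{\theta a+b})$, which is $o(q^{2\theta+1})$
by~\eqref{eq:beta}. Since $G\ge\Delta-\Reg_T(\mathcal A;2,k)$ and $\theta>0$,
\[
\E[G]\ge\Omega(q^{2\theta+1})-o(q^{2\theta+1})\ge2q
\]
for all large $d$, uniformly in $H$. As $G\le T$ always, the reverse Markov
bound $\E[G]\le q+T\Pr(G\ge q)$ gives $\Pr(G\ge q)\ge q/T$. With $H$ fixed the
trials are independent, so the test errs with probability at most
\[
(1-q/T)^T\le e^{-q}\to0.
\]
Every hypergraph drawn from $\mathsf H_1^{(r)}(d,q)$ has a clique of size $q$.
Both error probabilities thus tend to zero, contradicting
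Conjecture~\ref{conj:hpc}.

For the last assertion, the inequality $\theta a+b<\theta+1/2$ holds for all
large $\theta$ if $a<1$, and for all small $\theta>0$ if $b<1/2$. Apply the
first assertion to such a rational $\theta$ and any integer
$r\ge\max\{4,2\theta+1\}$.
\end{proof}

\section{Conclusion and Future Work}

We reproved the lower bound of \citet{assos2026tracking} by a reduction in
which both factors of $k\sqrt d$ have a direct meaning. The first counts the
blocks that the comparator can afford to visit, and the second is the size up
to which a clique is conjectured to stay hidden among $d$ vertices.

Their question of where the optimal efficient rate lies between $k\sqrt d$ and
$kd$ is not addressed here. Our comparator gains $O(q)$ per block in
expectation, and planted cliques much larger than $\sqrt d$ are easy to detect.
A stronger lower bound would therefore need a different encoding or a different
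hard problem.

\section*{AI Disclosure}

This paper was written by Claude, an AI system. It has not been independently
refereed.

\end{document}
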